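# A Stable Uncertainty Principle and Ideal Atomic Decomposition Just Beyond √N, for Prime N

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal of length $N$ is built from a few spikes and a few sinusoids. How many terms can be identified robustly? Donoho and Huo showed that $\ell^1$ minimization finds fewer than $\sqrt N/2$ of them, and that $\sqrt N$ terms can be ambiguous when $N$ is a square. For prime $N$, a theorem of Tao excludes this ambiguity, but gives no stability uniform in $N$.**

**We supply such stability, with the optimal order of exponent. Let $N$ be prime, and let $T$ and $W$ be arbitrary sets of at most $N/2$ times and $N/2$ frequencies, with $|T||W|\le N(\log N)^{1/6}$. Then every signal leaves a fraction $\exp\{-C(1+|T||W|/N)\}$ of its norm outside $T$ or outside $W$. Gaussians show that only the constant can be improved.**

**Consequently, for prime $N$ and $(\log N)^{-1/6}\le q\le1$, the threshold for ideal atomic decomposition by $\ell^q$ minimization has exact order $\sqrt{N/q}$. The proof shows that an excessively concentrated signal yields another with an almost-period, which can then be transferred to the circle.**

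***Index Terms*—Additive combinatorics, almost-periodicity, basis pursuit, large sieve, Nazarov's inequality, overcomplete representation, uncertainty principle.**

## I. Introduction

Let $\Phi$ be the dictionary of $N$ spikes and $N$ normalized complex sinusoids on $\mathbb Z_N$. Given a signal $S$, we consider the problems

$$(P_q):\qquad \min\sum_\gamma|\alpha_\gamma|^q,\qquad\text{s.t. } S=\Phi\alpha,$$

for $0\le q\le1$, where $(P_0)$ counts nonzero terms. Following Donoho and Huo [5], we speak of *ideal atomic decomposition* when every sufficiently sparse $\alpha$ is the unique solution for $S=\Phi\alpha$.

They proved this for $(P_1)$ with fewer than $\sqrt N/2$ terms. Elad and Bruckstein [8] raised the constant to $\sqrt2-1/2$, and such guarantees pass to all $q<1$ [11]. When $N$ is a square, no choice of $q$ reaches $\sqrt N$ terms, since a picket fence of $\sqrt N$ spikes is also a sum of $\sqrt N$ sinusoids.

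For prime $N$, the two ends of the scale behave very differently. Tao [15] proved that a nonzero signal and its Fourier transform have at least $N+1$ nonzero entries between them, so $(P_0)$ succeeds up to $N/2$ terms. Yet Bandeira, Lewis, and Mixon [1] used a discretized Gaussian to show that stable $\ell^1$ demixing still requires $O(\sqrt N)$ terms. We ask what primality buys between these ends.

### A. Time–Frequency Decomposition

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

*Theorem I.1:* Let $N$ be prime and $(\log N)^{-1/6}\le q\le1$. If $S=\Phi\alpha$ and

$$\|\alpha\|_0\le c\sqrt{N/q},$$

then $\alpha$ is the unique solution of $(P_q)$. On the other hand, for every $N$ and $0<q\le1$ there is an $\alpha$ with

$$\|\alpha\|_0\le2\sqrt{N/q}+6$$

which does not solve $(P_q)$ for $S=\Phi\alpha$.

Thus, at large prime lengths, any prescribed multiple of $\sqrt N$ is reached by an exponent $q$ that does not depend on $N$.

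### B. The Underlying Uncertainty Principle

Write $e(\theta)=e^{2\pi i\theta}$ and $\hat x(w)=(\mathcal Fx)(w)=N^{-1/2}\sum_tx(t)e(-tw/N)$. Unmarked norms are Euclidean norms or operator norms. Let $\lambda(T,W)$ be the norm of the submatrix $\mathcal F_{W,T}$. Equivalently, $\lambda=\|P_TQ_W\|$, where $P_T$ limits time to $T$ and $Q_W$ limits frequency to $W$. The identity $x=P_TQ_Wx+P_TQ_{W^c}x+P_{T^c}x$ gives

$$(1-\lambda(T,W))\,\|x\|\le\|1_{T^c}x\|+\|1_{W^c}\hat x\|.\tag{1.1}$$

*Theorem I.2:* Let $N$ be prime. If $|T|,|W|\le N/2$ and $|T||W|\le N(\log N)^{1/6}$, then

$$1-\lambda(T,W)\ge\exp\{-C(1+|T||W|/N)\}.\tag{1.2}$$

On the other hand, for every $N$ and all integers $1\le r_1,r_2<N/2$, the intervals $T=[-r_1,r_1]$ and $W=[-r_2,r_2]$ obey

$$1-\lambda(T,W)\le8\exp\{-\pi r_1r_2/N\}.\tag{1.3}$$

Within this range, then, no arrangement of times and frequencies beats a pair of intervals, except by a constant factor in the exponent.

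### C. Joint Concentration and Stability

The analysis in [5] rests on the functional

$$\mu(T,W)=\sup_{x\ne0}\frac{\sum_T|x(t)|+\sum_W|\hat x(w)|}{\|x\|_1+\|\hat x\|_1}$$

and the bound $\mu\le(|T|+|W|)/(\sqrt N+1)$. We can describe what happens after this bound becomes vacuous.

*Theorem I.3:* Let $N$ be prime, and let $k$ be an integer with $6\le k\le\min\{N/4,\sqrt N(\log N)^{1/12}\}$. Then

$$1-\mu(T,W)\ge e^{-C(1+k^2/N)}\qquad\text{if }|T|+|W|\le k,$$

$$\|\Phi\alpha-\Phi\alpha'\|\ge e^{-C(1+k^2/N)}\|\alpha-\alpha'\|\qquad\text{if }\|\alpha\|_0,\|\alpha'\|_0\le k.$$

In neither inequality can the exponential be replaced by a number exceeding $Ce^{-ck^2/N}$.

### D. Relation to Earlier Work

The standard estimate for arbitrary sets is that of Donoho and Stark [7],

$$\lambda(T,W)^2\le|T||W|/N,\tag{1.4}$$

which says nothing once $|T||W|\ge N$. See Ghobber and Jaming [10] for inequalities of type (1.1) in finite dimensions. Much larger sets can be handled when they are random [3], [17]. For arbitrary sets with $|T||W|$ a large multiple of $N$, we know of no earlier positive lower bound on $1-\lambda$ that is uniform over primes.

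Inequality (1.2) is the prime-length counterpart of Nazarov's inequalities on the line and circle [12], [13]. It is the new ingredient of this paper. The matching examples are familiar ones: the Gaussian appears in [1], and Barnett [2] studies the exponential ill-conditioning of contiguous Fourier submatrices. The passage from a conditioning bound to $\ell^q$ recovery follows an idea of Foucart and Lai [9].

Our proof also borrows the density viewpoint of the Donoho–Logan large sieve [6], and the Croot–Sisask method of finding almost-periods by sampling [4].

### E. Contents

Section II treats the circle. Sections III–VI prove (1.2). Section VII gives the examples, Section VIII deduces the decomposition results, and Section IX discusses limitations.

## II. An Inequality on the Circle

We quote the Turán–Nazarov lemma [12]. If $f$ is a trigonometric polynomial with $k$ terms on $\mathbb T=\mathbb R/\mathbb Z$, and $F\subset\mathbb T$ has measure $|F|>0$, then

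$$\sup_{\mathbb T}|f|\le(C/|F|)^{k-1}\sup_F|f|.\tag{2.1}$$

We need a refinement for sets of nearly full measure, also due to Nazarov [13]. For completeness we derive it from (2.1), by a union–intersection induction modeled on Dyson's transform in additive number theory.

*Lemma II.1:* There is an absolute constant $C_0$ such that, if $f$ has $k$ terms and $|E|\le1/2$, then

$$\int_{E^c}|f|^2\ge e^{-C_0k|E|}\int_{\mathbb T}|f|^2.$$

*Proof:* By Chebyshev's inequality, $|f|\le2\|f\|_{L^2(E^c)}$ on a set of measure at least $1/4$. Hence (2.1) settles the case $1/4<|E|\le1/2$, once $C_0\ge2$ is large enough.

We induct on the diameter of the spectrum. If it is zero, then $|f|$ is constant, and $1-|E|\ge e^{-2|E|}$ suffices.

For the inductive step we may assume $|E|\le1/4$. Split $f=f_0+f_1$ according to the parity of the frequencies, labeled so that the numbers of terms obey $k_0\ge k_1$. Put

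$$U=E\cup(E+\tfrac12),\qquad V=E\cap(E+\tfrac12).$$

Then $|U|=(1+\beta)|E|$ and $|V|=(1-\beta)|E|$ for some $\beta\in[0,1]$. Let $s_i=C_0k_i|E|$, $p=e^{-s_0-s_1}$, and $n_i=\int|f_i|^2$. For $f_i\neq0$, define $a_i\le b_i\le1$ by

$$a_in_i=\int_{U^c}|f_i|^2,\qquad b_in_i=\int_{V^c}|f_i|^2.$$

The sets $U,V$ have period $1/2$. Also $|f_i(\theta)|=|g_i(2\theta)|$, where the spectrum of $g_i$ has smaller diameter than that of $f$. The inductive hypothesis gives

$$a_i\ge e^{-(1+\beta)s_i},\qquad b_i\ge e^{-(1-\beta)s_i}.\tag{2.2}$$

In particular, $a_i+b_i\ge2p$.

The product $f_0\bar f_1$ changes sign under translation by $1/2$, so its integral over $U^c$ vanishes. The integral of $|f_i|^2$ over $U\setminus E$ is $(b_i-a_i)n_i/2$. By Cauchy–Schwarz,

$$\int_{E^c}|f|^2\ge\sum_i\frac{a_i+b_i}{2}\,n_i-\sqrt{(b_0-a_0)(b_1-a_1)n_0n_1}.$$

We want the right side to be at least $p(n_0+n_1)$. This is already clear if $f_1=0$. Otherwise, by the arithmetic–geometric mean inequality, it suffices that $\prod_i(a_i+b_i-2p)\ge\prod_i(b_i-a_i)$. That is equivalent to

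$$(a_1-p)(b_0-p)\ge(p-a_0)(b_1-p).\tag{2.3}$$

By (2.2), each of $a_1,b_0,b_1$ is at least $p$. If $\beta s_0\le s_1$, then $a_0\ge p$ too, and (2.3) holds.

Suppose $\beta s_0>s_1$, and let $H(s)=1-e^{-s}$. By (2.2) and $s_0\ge s_1$,

$$(a_1-p)(b_0-p)\ge p\,H(s_0-s_1)\,H(\beta s_0+s_1),$$

$$(p-a_0)(b_1-p)\le p\,H(\beta s_0-s_1)\,H(s_0+s_1).$$

The two pairs of arguments have equal sums, and the first pair lies between the members of the second. Since $\log H$ is concave, (2.3) follows. □

## III. Concentration Forces Arithmetic Structure

We begin the proof of (1.2). Tao's theorem gives $\lambda<1$ whenever $|T|+|W|\le N$, so finitely many primes can be absorbed into the constant. By symmetry, assume $|T|\ge|W|$. Put

$$K=2+|T||W|/N,\qquad \epsilon=e^{-AK},\qquad n=\lfloor\exp\{(\log N)^{0.95}\}\rfloor,\qquad I=[-n,n].$$

Here $A$ is a large absolute constant, and $N$ is large in terms of $A$. Constants written $C$ do not depend on $A$, while those in $O_A(\cdot)$ may. Through Section VI we suppose, for a contradiction, that

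$$\lambda:=\lambda(T,W)\ge1-\epsilon^2.\tag{3.1}$$

By (1.4), $|T|\ge\sqrt{N/2}$. Note that the *dilation* $(T,W)\mapsto(a^{-1}T,aW)$ preserves $\lambda$ for every $a\ne0$.

We use three results about a finite set $B$ in an abelian group, with a parameter $D\ge2$.

- *Balog–Szemerédi–Gowers* [16]. If $t_1+t_2=t_3+t_4$ has at least $|B|^3/D$ solutions in $B$, then some $B'\subset B$ has $|B'|\ge D^{-C}|B|$ and $|B'+B'|\le D^C|B'|$.
- *Plünnecke–Ruzsa* [16]. If $|B+B|\le D|B|$, then the iterated sumset $3B-2B$ has at most $D^5|B|$ elements.
- *Sanders* [14, Theorem 1.1]. If $|B+B|\le D|B|$, then $2B-2B$ contains a proper symmetric coset progression of dimension $d\le C\log^6(2D)$ and size at least $e^{-C\log^7(2D)}|B|$.

For prime $N$, such a progression in $\mathbb Z_N$ is either the whole group or a set $\{\sum_{i\le d}j_ia_i:|j_i|\le\ell_i\}$ of distinct sums.

Choose unit singular vectors $u$ on $T$ and $v$ on $W$, so that $1_W\hat u=\lambda v$ and $1_T\mathcal F^*v=\lambda u$. Define the Fejér weight and the local density of $T$ by

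$$\omega(s)=\frac{n+1-|s|}{(n+1)^2}\,1_I(s),\qquad\rho=1_T*\omega.$$

*Lemma III.1:* After a dilation, $\sum_t\rho(t)|u(t)|^2\ge K^{-C}$.

*Proof:* From $\lambda u=1_T\mathcal F^*v$ we get $|u(t)|^2\le2|W|/N\le2K/|T|$. Let

$$B=\{t:|u(t)|^2\ge1/(100|T|)\},\qquad u_B=1_Bu.$$

Then $\|u-u_B\|\le1/10$, so $\|1_W\hat u_B\|\ge1/2$. If $\mathcal E$ counts the solutions of $t_1+t_2=t_3+t_4$ in $B$, then

$$\frac1{16|W|}\le\sum_w|\hat u_B(w)|^4\le\frac1N\Big(\frac{2K}{|T|}\Big)^2\mathcal E.$$

Thus $|B|^3\ge\mathcal E\ge|T|^3/(64K^3)$. We obtain $B'\subset B$ with $|B'|\ge K^{-C}|T|$ and $|B'+B'|\le K^C|B'|$.

Sanders's progression in $2B'-2B'$ has size at least $N^{1/3}$ and dimension $O((\log\log N)^6)$. Taking its longest side, we find $a_0\ne0$ with $a_0I\subset2B'-2B'$. Dilate so that $a_0=1$. By Plünnecke–Ruzsa, $|B'+I|\le K^C|B'|$.

Let $\chi$ be the uniform probability on $\{0,\dots,n\}$, whose autocorrelation is $\omega$. By Cauchy–Schwarz,

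$$\sum_{t\in B'}\rho(t)\ge\|1_{B'}*\chi\|^2\ge\frac{|B'|^2}{|B'+I|}\ge K^{-C}|T|.$$

Since $|u|^2\ge1/(100|T|)$ on $B'$, the lemma follows. □

## IV. Localization by Band Structure

Lemma III.1 describes only a small part of $u$. The remainder may be scattered, or structured in other directions. We must discard it while keeping an exponentially small error. For this we sort the atoms by local density, which makes the Fourier matrix nearly block-banded.

Put

$$\phi(w)=\sum_s\omega(s)e(sw/N)\in[0,1],\qquad\sigma(w)=\frac1{|W|}\sum_{w'\in W}\phi(w-w').$$

Both $\rho$ on $T$ and $\sigma$ on $W$ take values in $(0,1]$.

*Lemma IV.1:* For nonempty $T_0\subset T$ and $W_0\subset W$,

$$\lambda(T_0,W_0)^2\le\min\left\{K\,\frac{\max_{W_0}\sigma}{\min_{T_0}\rho},\ \frac{\max_{T_0}\rho}{\min_{W_0}\sigma}\right\}.$$

*Proof:* Let $\hat x$ be supported on $W_0$, and view $\sum_t\rho(t)|x(t)|^2$ as a Hermitian form in $\hat x$. Its $(w,w')$ entry has modulus at most $|T|\phi(w-w')/N$. Its absolute row sums are therefore at most $K\sigma(w)$. Hence

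$$\min_{T_0}\rho\cdot\|1_{T_0}x\|^2\le K\max_{W_0}\sigma\cdot\|x\|^2.$$

Next let $x$ be supported on $T_0$. The form $\sum_w\sigma(w)|\hat x(w)|^2$ has $(t,t')$ entry of modulus at most $\omega(t-t')$. Its absolute row sums are at most $\rho(t)$, which gives the second bound. □

*Lemma IV.2:* There are $T'\subset T$, $W'\subset W$, and $R\ge1$ such that

$$\lambda(T',W')\ge1-2\epsilon^2,\qquad|T'+I|\le R|T|,\qquad\log R=O_A(K^{5/2}).$$

*Proof:* On the disjoint union of $T$ and $W$, consider

$$M=\begin{pmatrix}0&\mathcal F_{W,T}^*\\ \mathcal F_{W,T}&0\end{pmatrix},\qquad y=\frac{(u,v)}{\sqrt2},\qquad My=\lambda y.$$

Let $\eta=\epsilon^3$ and $\zeta=\eta^2/K$. For $j\ge0$, let *layer* $j$ consist of the times and frequencies whose density, $\rho$ or $\sigma$ respectively, lies in $(\zeta^{j+1},\zeta^j]$. Write $\Pi$ with a subscript for the coordinate projection onto a range of layers. Lemma IV.1 gives

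$$\|\Pi_{\le j}\,M\,\Pi_{\ge j+2}\|\le\eta.\tag{4.1}$$

Set $h=1+\lceil\log_2(1/\eta)\rceil$ and $J=\lceil4\sqrt K\rceil$. Divide the first $J(2h+1)$ layers into $J$ consecutive groups of equal length. If group $l$ contains $N_t^{(l)}$ times and $N_w^{(l)}$ frequencies, then Cauchy–Schwarz gives

$$\sum_l\sqrt{N_t^{(l)}N_w^{(l)}/N}\le\sqrt K.$$

By (1.4), the compression of $M$ to some group, say $[i-h,i+h]$, has norm at most $1/4$.

The eigenvector decays toward the middle of this group. Let $d_r=\|\Pi_{[i-r,i+r]}y\|$. The eigenvalue equation and (4.1) yield

$$\lambda d_r\le\tfrac14d_{r+1}+2\eta,\qquad1\le r<h.$$

Since $\lambda\ge1/2$ and $d_h\le1$, we get $d_1\le2^{1-h}+8\eta\le9\eta$.

Let $T'$ and $W'$ comprise the layers up to $i$, and put $y'=\Pi_{\le i}y$. Then

$$\|\Pi_{\le i}My'-\lambda y'\|=\|\Pi_{\le i}M\Pi_{>i}y\|\le d_1+\eta\le10\eta.$$

Layer $0$ is retained, so Lemma III.1 gives $\|y'\|^2\ge(K^{-C}-\zeta)/2\ge100\epsilon^2$ for large $A$. Therefore

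$$\lambda(T',W')\ge\lambda-\eta/\epsilon\ge1-2\epsilon^2.$$

Finally, put $R=4\zeta^{-J(2h+1)}$, so that $\log R=O_A(K^{1/2}\cdot K\cdot K)$. We have $\rho\ge4/R$ on $T'$, and $\omega\le1/(n+1)$. So every point of $T'+I$ has at least $4(n+1)/R$ points of $T$ within distance $2n$. Each point of $T$ is counted at most $4n+1$ times, whence $|T'+I|\le R|T|$. □

## V. An Almost-Period

Write $\tau_ax(t)=x(t-a)$ and $L=\lceil1/\epsilon\rceil$. We first find many shifts that act almost trivially, to constant accuracy. Concentration will then improve the accuracy to $O(\epsilon)$.

*Lemma V.1:* There is $a\ne0$ in $\mathbb Z_N$ such that

$$\|P_{T'}(1-\tau_{ja})Q_{W'}\|\le1/10,\qquad0\le j\le L.$$

*Proof:* The matrix of $Q_{W'}$ has entries $(|W'|/N)\,\kappa(t-t')$, where

$$\kappa(s)=\frac1{|W'|}\sum_{w\in W'}e(ws/N).$$

Let $\xi=1/(1000K)$ and $m=\lceil4\xi^{-2}\log(4R/\xi^2)\rceil=O_A(K^{9/2})$. Draw $w_1,\dots,w_m$ independently and uniformly from $W'$, and set $\tilde\kappa(s)=m^{-1}\sum_le(w_ls/N)$. For each $s$, Hoeffding's inequality gives

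$$\Pr\{|\kappa(s)-\tilde\kappa(s)|>\xi\}\le4e^{-m\xi^2/4}\le\xi^2/R.$$

There are at most $R|T|^2$ pairs $(t,s)\in T'\times(T'+I)$. Fix a sample for which at most $\xi^2|T|^2$ of them have $|(\kappa-\tilde\kappa)(t-s)|>\xi$. As $|\kappa-\tilde\kappa|\le2$, we have, simultaneously for all $b\in I$,

$$\sum_{t,t'\in T'}|(\kappa-\tilde\kappa)(t-t'-b)|^2\le5\xi^2|T|^2.\tag{5.1}$$

Let $D=\lceil2\pi L/\xi\rceil$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le a\le D^m$ such that every $aw_l/N$ is within $1/D$ of an integer. Moreover,

$$\log(LD^m)=O_A(K^{11/2})=O_A\big((\log N)^{11/12}\big).\tag{5.2}$$

Hence $La\le n$ for large $N$. In particular, $a\ne0$ in $\mathbb Z_N$.

Take $b=ja$ with $0\le j\le L$. Then $\pm b\in I$, and $|1-e(bw_l/N)|\le\xi$ for all $l$. With $X=P_{T'}(1-\tau_b)Q_{W'}$, the matrix $XX^*$ has entries

$$\frac{|W'|}N\big[2\kappa(t-t')-\kappa(t-t'-b)-\kappa(t-t'+b)\big],\qquad t,t'\in T'.$$

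If $\kappa$ is replaced by $\tilde\kappa$, the bracket has modulus at most $m^{-1}\sum_l|1-e(bw_l/N)|^2\le\xi$. Bounding the operator norm by the Hilbert–Schmidt norm and using (5.1),

$$\|X\|^2\le\frac{|W||T|}N\,(1+4\sqrt5)\,\xi\le10K\xi=\frac1{100}.\qquad\square$$

By Lemma IV.2 we may choose a unit vector $x$ with spectrum in $W'$ and

$$\|1_{(T')^c}\,x\|\le2\epsilon.\tag{5.3}$$

*Lemma V.2:* $\|x-\tau_ax\|\le10\epsilon$.

*Proof:* Let $z=x-\tau_ax$ and $\mathcal A=L^{-1}\sum_{j=0}^{L-1}\tau_{ja}$. The sum $\mathcal Az$ telescopes, so $\|\mathcal Az\|\le2/L\le2\epsilon$. Since $z$ has spectrum in $W'$, Lemma V.1 gives

$$\|P_{T'}z\|\le\|P_{T'}(1-\mathcal A)z\|+\|\mathcal Az\|\le\|z\|/10+2\epsilon.$$

The same argument applied to $\tau_{-a}z$ gives the same bound for $\|P_{T'+a}z\|$. Outside $T'\cup(T'+a)$, the norm of $z$ is at most $4\epsilon$, by (5.3). Altogether, $\|z\|\le\|z\|/5+8\epsilon$. □

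## VI. Transfer to the Circle

Dilate once more, so that $a=1$. Represent $W'$ by integers in $(-N/2,N/2)$, and define

$$f(\theta)=\sum_{w\in W'}\hat x(w)e(w\theta),\qquad E=\bigcup_{t\in T'}\Big[\frac tN,\frac{t+1}N\Big).$$

Then $\int|f|^2=1$, $|E|\le1/2$, and $|W'||E|\le K$.

For $0\le s\le1$, the signal $x_s(t)=N^{-1/2}f((t+s)/N)$ has Fourier coefficients $\hat x(w)e(ws/N)$. Our choice of representatives ensures that

$$|e(ws/N)-1|\le|e(w/N)-1|.$$

So $\|x_s-x\|\le10\epsilon$, by Lemma V.2. Together with (5.3), this gives

$$\int_{E^c}|f|^2=\int_0^1\|1_{(T')^c}\,x_s\|^2\,ds\le144\,e^{-2AK}.$$

Lemma II.1 bounds the left side below by $e^{-C_0K}$. For $A\ge C_0+2$ this is a contradiction. Hence (3.1) is false, and (1.2) is proved. □

## VII. Gaussian Examples

In this section $N$ need not be prime. Define

$$g_s(t)=\sum_{j\in\mathbb Z}e^{-\pi(t+jN)^2/s^2}.$$

Poisson summation gives $\hat g_s=sN^{-1/2}g_{N/s}$. For $b>0$ and integers $r\ge0$, we also have

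$$\sum_{m\in\mathbb Z}e^{-\pi m^2/b^2}\ge b,\qquad\sum_{|m|>r}e^{-\pi m^2/b^2}\le b\,e^{-\pi r^2/b^2}.\tag{7.1}$$

The first bound follows from Poisson summation, and the second from comparison with an integral.

### A. Concentration in $\ell^2$

For $1\le s\le N$ and $|t|\le N/2$,

$$g_s(t)\le e^{-\pi t^2/s^2}\sum_je^{-\pi(j^2-|j|)}\le4e^{-\pi t^2/s^2}.$$

Also $\|g_s\|^2\ge\sum_me^{-2\pi m^2/s^2}$. By (7.1) with $b=s/\sqrt2$, the part of $g_s$ outside $[-r,r]$ has norm at most $4e^{-\pi r^2/s^2}\|g_s\|$.

Take $s^2=Nr_1/r_2$, so that $s$ and $N/s$ both lie in $[1,N]$. For $x=g_s$, each term on the right of (1.1) is at most $4e^{-\pi r_1r_2/N}\|x\|$. This proves (1.3), and completes Theorem I.2.

### B. Concentration in $\ell^q$

The nullspace of $\Phi$ consists of the pairs $(x,-\hat x)$. Since $g=g_{\sqrt N}$ is its own transform, $\delta=(g,-g)$ is a null vector. Let $\Gamma$ index the spikes and the sinusoids in $[-r,r]$, so that $|\Gamma|\le4r+2$.

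Suppose $2r+1\le N$. On $[-r,r]$, bound $g$ below by its $j=0$ term. Elsewhere, use subadditivity of the $q$th power. Then (7.1), with $b=\sqrt{N/q}$, gives

$$\sum_{\Gamma^c}|\delta_\gamma|^q\le e^{-\pi qr^2/N}\sum_\gamma|\delta_\gamma|^q.\tag{7.2}$$

If $2r+1>N$, this holds trivially.

Choose $r=\lceil\frac12\sqrt{N/q}\,\rceil$. The factor in (7.2) is then at most $e^{-\pi/4}<1/2$. The vectors $\alpha=1_\Gamma\delta$ and $-1_{\Gamma^c}\delta$ synthesize the same signal, and the latter has smaller cost. This proves the second half of Theorem I.1.

For the last assertion of Theorem I.3, choose $r=\lfloor(k-2)/4\rfloor\ge k/9$. Inequality (7.2) with $q=1$ gives $1-\mu\le e^{-\pi r^2/N}$. The atoms in $\Gamma$ have Gram matrix with least eigenvalue $1-\lambda$, and (1.3) bounds this by $8e^{-\pi r^2/N}$. Take $\alpha$ to be a corresponding eigenvector and $\alpha'=0$.

## VIII. Uniqueness and Stability of Decompositions

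Let $N$ be prime. Let $\Lambda$ be a set of at most $r$ atoms, where $r\le N/2$ and $r^2/4\le N(\log N)^{1/6}$. Its time and frequency parts obey $|T||W|\le r^2/4$. By (1.1) and (1.2), every null vector $\delta$ satisfies

$$\|\delta\|\le e^{C(1+r^2/N)}\,\|1_{\Lambda^c}\delta\|.\tag{8.1}$$

*Proof of Theorem I.1:* For small $c$, the cases $N=2,3$ allow only $\alpha=0$. Let $N\ge5$ and $r=\lfloor\sqrt{N/q}\rfloor$, which is admissible in (8.1).

Let $\delta\ne0$ be a null vector, and let $\Lambda$ index its $r$ largest entries. All other entries have modulus at most $r^{-1/q}\|\delta\|_q$, so

$$\|1_{\Lambda^c}\delta\|\le r^{1/2-1/q}\|\delta\|_q.$$

Let $\Gamma$ be the support of $\alpha$, with $|\Gamma|\le r$. Hölder's inequality and (8.1) give

$$\sum_\Gamma|\delta_\gamma|^q\le|\Gamma|^{1-q/2}\|\delta\|^q\le e^{Cq(1+1/q)}\Big(\frac{|\Gamma|}r\Big)^{1-q/2}\|\delta\|_q^q\le e^{2C}\sqrt{\frac{|\Gamma|}r}\;\|\delta\|_q^q.$$

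If $|\Gamma|\le c\sqrt{N/q}$ with $c$ small, this is less than $\frac12\|\delta\|_q^q$. Therefore

$$\|\alpha+\delta\|_q^q-\|\alpha\|_q^q\ge\sum_{\Gamma^c}|\delta_\gamma|^q-\sum_\Gamma|\delta_\gamma|^q>0.\qquad\square$$

*Proof of Theorem I.3:* Let $\Gamma$ index the atoms in $T$ and $W$, and let $\delta$ be a null vector. Form $\Lambda$ by adding to $\Gamma$ the $k$ largest entries of $\delta$ outside $\Gamma$. Then $\|1_{\Lambda^c}\delta\|\le k^{-1/2}\|1_{\Gamma^c}\delta\|_1$. By (8.1) with $r=2k$,

$$\|1_\Gamma\delta\|_1\le\sqrt k\,\|\delta\|\le e^{C(1+k^2/N)}\|1_{\Gamma^c}\delta\|_1,$$

which gives the bound on $\mu$.

Next, $\alpha-\alpha'$ is supported on sets $T,W$ with $|T|+|W|\le2k$. The corresponding Gram matrix has least eigenvalue $1-\lambda(T,W)$, and (1.2) applies. Sharpness was shown in Section VII. □

## IX. Discussion

### A. Larger Sets

The restriction $|T||W|\le N(\log N)^{1/6}$ comes mainly from (5.2), where the almost-period must fit inside $I$. We have no reason to think it necessary, but we have not proved (1.2) beyond it.

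A weaker bound does hold for all $|T|,|W|\le N/2$. For prime $N$, every minor of the matrix $(e(tw/N))$ is nonzero [15]. Such a minor is an algebraic integer whose conjugates have modulus at most $N^N$, so its modulus is at least $N^{-N(N-2)}$. Apply this to a square submatrix with frequencies $W$ and times in $T^c$. Its singular values are at most $N$, and we find $1-\lambda^2\ge N^{-2N^2}$.

Outside the range of Theorem I.2 we have $N<e^{K^6}$, where $K=2+|T||W|/N$. Hence, for every prime $N$ and all $|T|,|W|\le N/2$,

$$1-\lambda(T,W)\ge\exp\{-\exp(CK^6)\}.$$

### B. Other Lengths, and Computation

Some arithmetic hypothesis is needed. If $N$ has a divisor $d$, a picket fence gives $\lambda=1$ with $|T|=d$ and $|W|=N/d$. We leave open the case of composite lengths with no divisor near the relevant scale.

Finally, $(P_q)$ is nonconvex for $q<1$. Theorem I.1 identifies its global minimizer, but does not provide an efficient method of computing it.
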